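# CONFIDENCE BALLS AROUND ARBITRARY DENSITY AND REGRESSION ESTIMATORS WITH FEW OR NO HELD-OUT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We construct honest $L_2$ confidence balls around arbitrary estimators of a bounded density, or of a regression function with bounded responses and known design distribution. If the estimator leaves out $m$ of the $n$ observations, then over a Sobolev ball of regularity $\beta$ on $[0,1]$ the radius exceeds the realized error by $O_P(n^{-2\beta/(4\beta+1)}+m^{-1/2})$. The testing rate, for which Robins and van der Vaart hold out half the sample, is thus reached with $m\asymp n^{4\beta/(4\beta+1)}$. For $\beta>1/2$ no smaller order of $m$ does this for all estimators. When densities, or the probabilities of a binary response, are bounded away from zero, we also construct balls around full-sample estimators. Their radius is at most $1+\eta$ times the error plus a multiple of the testing rate, for every $\eta>0$, and for $\eta=0$ if $\beta\le1/4$. With unspecified regression errors such balls need not exist.

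**1. Introduction.** Let $O_1,\dots,O_n$ be a random sample from a law $P$ in a model $\mathcal P$, and let $f=f_P\in L_2(\mu)$ be a density or a regression function. Given an estimator $\hat f$, write $L=\|\hat f-f\|$ for its realized error. We look for a radius $\hat R$ that is honest,

$$(1.1)\qquad \inf_{P\in\mathcal P}\mathrm P(L\le \hat R)\ge 1-\alpha ,$$

and whose *excess* $\hat R-L$ is small. Fix an orthonormal basis $e_1,e_2,\dots$, let $\Pi_k$ be the projection onto the span $V_k$ of its first $k$ elements, and put

$$f_k=\Pi_kf,\qquad B_k=\sup_{P\in\mathcal P}\|f-f_k\|,\qquad \rho_{k,n}=\frac{k^{1/4}}{\sqrt n}+B_k .$$

Robins and van der Vaart [18] compute $\hat f$ from half of the sample and estimate its error from the other half. Their Proposition 2.1, combined with their Theorems 4.1 and 5.1, gives honest sets of diameter $O_P(L+\rho_{k,n})$. If only $m$ observations are held out, the bound deteriorates to $O_P(L+\rho_{k,m})$, so a better center is paid for by a larger radius. We show that this trade-off can largely be avoided, and determine part of what remains of it.

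(i) For bounded densities or bounded responses, every estimator that leaves out $m$ observations has an honest radius with excess $O_P(\rho_{k,n}+m^{-1/2})$. It therefore suffices to hold out a fraction $k^{-1/2}$ of the sample (Theorem 2.1).

(ii) If $P$ can be estimated well enough in chi-square divergence, as it can for densities bounded away from zero, every full-sample estimator has an honest radius of at most $(1+\eta)L+O_P(\rho_{k,n})$ (Theorem 3.1 and Corollary 4.1). Some such condition is needed (Proposition 6.2).

(iii) Over Sobolev balls, the term $m^{-1/2}$ cannot be improved in an explicit range of $m$ (Theorem 6.1).

The gain is not limited to constants. On some submodels every honest ball around a half-sample estimator has a radius polynomially larger than ours (Proposition 6.1).

The limits of adaptation for honest balls were established in Gaussian models by Li [13], Juditsky and Lambert-Lacroix [11], Baraud [3] and Cai and Low [8]. For sampling models, the theory of [18] was extended by Bull and Nickl [6] and by Mukherjee and Sen [16], who also reserve a fixed fraction of the data for the radius. The latter paper and Aronow and Lopatto [1] treat unknown design densities, which we do not. For a Gaussian mean, Bellec and Zhang [4] obtain confidence regions around weakly differentiable estimators from Stein's formula. Oliveira, Lei and Tibshirani [17] and Liu, Panigrahi and Soloff [14] estimate expected risk by adding a small amount of noise. We know of no earlier construction in density estimation or random-design regression that attains the testing rate around an arbitrary estimator with $m=o(n)$.

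Our two models can be written in a common form, with $O_i=(X_i,Y_i)$ and a known constant $M\ge1$.

EXAMPLE 1.1 (Density estimation). The variable $X$ has a density $f\le M$ relative to $\mu$, and $Y=1$.

EXAMPLE 1.2 (Random regression). The variable $X$ has a known law $\mu$, while $\mathrm E(Y|X)=f(X)$ and $\mathrm E(Y^2|X)\le M$.

In both examples, for all $g\in L_2(\mu)$,

$$(1.2)\qquad \mathrm E\,Yg(X)=\langle f,g\rangle,\qquad \mathrm E\,Y^2g(X)^2\le M\|g\|^2,\qquad |f|\le M .$$

We also fix a known $\tau\ge1$ such that, throughout $\mathcal P$,

$$(1.3)\qquad \mathrm E(Y^2-\tau^2)_+\le\tau^2/n .$$

One may take $\tau=1$ for densities, a constant for bounded responses, and $\tau\asymp\sqrt{\log n}$ for uniformly sub-Gaussian responses. Thus (i) holds for densities under the assumptions of [18], whereas in regression it requires lighter tails than [18] does.

EXAMPLE 1.3 (Sobolev balls). Let $\mu$ be Lebesgue measure on $[0,1]$, with the trigonometric basis. For $\beta>0$ and $A>1$ put

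$$S(\beta,A)=\Big\{f:\sum_jj^{2\beta}\langle f,e_j\rangle^2\le A^2\Big\}.$$

The choice $k\asymp n^{2/(4\beta+1)}$ bounds $\rho_{k,n}$ by a multiple of the testing rate $\rho_n=n^{-2\beta/(4\beta+1)}$. Consider the two models

- (D) densities $f\in S(\beta,A)$ with $1/2\le f\le2$;
- (R) regression with $Y\in\{-1,1\}$, $f\in S(\beta,A)$ and $|f|\le1/2$.

Let $E_{n,m}$ be the infimum of the numbers $\epsilon$ such that every estimator based on $O_1,\dots,O_{n-m}$ admits a statistic $\hat R$ with

$$(1.4)\qquad \inf_{P\in\mathcal P}\mathrm P(L\le\hat R\le L+\epsilon)\ge1-\alpha .$$

Fix $0<\alpha<1/2$. Our results give, in both models, for large $n$ and $0\le m\le n/2$,

$$(1.5)\qquad \rho_n+\min\big(m^{-1/2},\,n^{-\frac{6\beta+1}{12\beta+6}}\big)\ \lesssim\ E_{n,m}\ \lesssim\ \rho_n+\min\big(m^{-1/2},\,n^{-\frac{8\beta+1}{16\beta+8}}\big).$$

The two sides agree if $m\ge n^{(6\beta+1)/(6\beta+3)}$, and for all $m$ if $\beta\le1/4$. For $\beta>1/2$ they show that $E_{n,m}=O(\rho_n)$ if and only if $m\gtrsim\rho_n^{-2}$. For $1/4<\beta\le1/2$ we do not determine the smallest such $m$. Table 1 lists some cases.

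Table 1
*Order of the number of held-out observations needed for an excess of order $\rho_n$*

| $\beta$ | $\rho_n$ | Held-out observations |
|---|---|---|
| $2$ | $n^{-4/9}$ | $n^{8/9}$ |
| $1$ | $n^{-2/5}$ | $n^{4/5}$ |
| $3/4$ | $n^{-3/8}$ | $n^{3/4}$ |
| $1/2$ | $n^{-1/3}$ | at most $n^{2/3}$ |
| $1/4$ | $n^{-1/4}$ | none |
| $1/8$ | $n^{-1/6}$ | none |

Section 2 contains the construction with held-out observations, and Section 3 the construction without them. Sections 4 and 5 specialize these to the two models. Section 6 gives the lower bounds.

Estimators are arbitrary measurable rules and may be randomized. A radius may also be randomized, and may rerun the rule on other samples. We make no claim to computational efficiency or good constants. The notation $\hat R\le L+O_P(\varphi)$ means that for every $\gamma>0$ there is $K$ with $\sup_P\mathrm P(\hat R>L+K\varphi)\le\gamma$. Here $K$ depends only on $\gamma$, $\alpha$, the fixed constants of the model, and $\eta$ where it appears. It does not depend on $n,m,k,\tau$ or the estimator. In Sections 2 and 3, the constants $C$ and those implicit in $\lesssim$ depend only on $M$.

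**2. Construction with held-out observations.** Let $T$ be a $V_k$-valued estimator based on $O_1,\dots,O_{n-m}$, where $1\le m<n$. Put $H=\{n-m+1,\dots,n\}$ and $\ell=\|T-f_k\|$. Define

$$\psi_i=\psi(O_i)=Y_i\sum_{j\le k}e_j(X_i)e_j,\qquad \xi_i=\psi_i-f_k,$$

so that $\langle\psi_i,g\rangle=Y_ig(X_i)$ for $g\in V_k$. Write $\bar\xi$ and $\bar\xi_H$ for the averages over the sample and over $H$.

We use the $U$-statistic of [18], which goes back to Laurent [12], but compute it from the whole sample:

$$(2.1)\qquad U(t)=\frac1{n(n-1)}\sum_{i\ne j}\langle\psi_i-t,\psi_j-t\rangle=\|t-f_k\|^2+U(f_k)-2\langle\bar\xi,t-f_k\rangle .$$

The term $U(f_k)$ is of order $\sqrt k/n$ and does not involve $t$. At $t=T$ the last term measures overfitting and may be large, although it would be small with $\bar\xi_H$ in place of $\bar\xi$. For $a\in\mathbb R^n$ put

$$\Delta_H(a)=\frac1n\sum_{i=1}^na_i-\frac1m\sum_{i\in H}a_i,\qquad |a|_n^2=\frac1n\sum_{i=1}^n a_i^2 .$$

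The required correction is $\Delta_H$ applied to the numbers $Y_i(T-f_k)(X_i)$. Differences of full-sample and held-out averages are familiar from corrections to cross-validation; see Burman [7]. We replace the unknown $f_k(X_i)$ by out-of-bag predictions in the sense of Breiman [5]. Since an arbitrary estimator may behave very differently on different subsamples, we average only over refits that lie close together.

A *replicate* $(H',T')$ is obtained by permuting the sample uniformly at random, applying the estimator to the first $n-m$ entries, and recording the set $H'$ of omitted indices. Let $\nu$ be its law given the sample. Fix $\delta\in(0,1)$, and draw $N=\lceil1/\delta\rceil$ independent replicates, with estimates $T_1,\dots,T_N$. Define the following objects.

- $\mathcal B_j$ is the smallest closed ball in $V_k$ centered at $T_j$ with $\nu(T'\in\mathcal B_j)\ge\delta$, and $\nu_j=\nu(\,\cdot\,|\,T'\in\mathcal B_j)$.
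- $z_{ji}$ is the $\nu_j$-mean of $T'(X_i)$ given $i\in H'$, truncated to $[-M,M]$. It is $0$ if $\nu_j(i\in H')=0$.
- $J$ is the first index that minimizes $\|T_j-T\|$.

Our estimator of $\ell$ is $\hat\ell=\sqrt{Q_+}$, where

$$(2.2)\qquad Q=U(T)+2\Delta_H\Big(\big(Y_i(T(X_i)-z_{Ji})\big)_{i\le n}\Big).$$

PROPOSITION 2.1. *Assume* (1.2)–(1.3). *For every $P\in\mathcal P$, with probability at least $1-8\delta$,*

$$|\hat\ell-\ell|\le C\delta^{-2}\big(\rho_{k,n}+\sqrt{\tau/m}\big).$$

PROOF. Applying the construction to a randomly permuted sample does not change any distribution. We may therefore regard $(H,T)$ as one more independent replicate. Put $a_{ji}=Y_i(z_{ji}-f_k(X_i))$. By (2.1),

$$(2.3)\qquad Q-\ell^2=U(f_k)-2\langle\bar\xi_H,T-f_k\rangle-2\Delta_H(a_J).$$

By (1.2) the covariance operator of $\xi_1$ has norm at most $M$, so $\mathrm EU(f_k)^2\le4kM^2/n^2$. The held-out observations are independent of $T$. Hence, outside an event of probability $2\delta$,

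$$(2.4)\qquad |U(f_k)|\le\frac{2M\sqrt k}{n\sqrt\delta},\qquad |\langle\bar\xi_H,T-f_k\rangle|\le\ell\sqrt{\frac M{\delta m}} .$$

It remains to bound the last term of (2.3).

We first show that conditioning on $T'\in\mathcal B_j$ changes few of the probabilities of being omitted. The variance formula for sampling without replacement gives

$$(2.5)\qquad \int\Delta_{H'}(a)^2\,d\nu\le|a|_n^2/m,\qquad a\in\mathbb R^n .$$

Let $w_{ji}=(n/m)\nu_j(i\in H')$. Since $\nu_j\le\nu/\delta$,

$$|w_j-1|_n^2=-\int\Delta_{H'}(w_j-1)\,d\nu_j\le\frac{|w_j-1|_n}{\sqrt{\delta m}} .$$

Thus $|w_j-1|_n^2\le1/(\delta m)$, and the fraction of indices $i$ with $w_{ji}<1/2$ is at most $4/(\delta m)$.

Next we bound $|a_j|_n$. With the convention $0/0=0$, define

$$G_1=\int\frac1m\sum_{i\in H'}\frac{Y_i^2(T'-f)^2(X_i)}{\|T'-f\|^2}\,d\nu,$$

$$G_2=\frac1n\sum_i(Y_i^2-\tau^2)_+,\qquad G_3=\frac1n\sum_iY_i^2(f-f_k)^2(X_i).$$

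Their expectations are at most $M$, $\tau^2/m$ and $MB_k^2$, respectively. For $G_1$ this follows by conditioning on the permutation and on $T'$. Put $\lambda_j=\sup_{t\in\mathcal B_j}\|t-f\|$. Truncation does not increase the distance to $f(X_i)$, so Jensen's inequality yields

$$\frac1n\sum_iw_{ji}Y_i^2(z_{ji}-f(X_i))^2\le\int\frac1m\sum_{i\in H'}Y_i^2(T'-f)^2(X_i)\,d\nu_j\le\frac{\lambda_j^2G_1}{\delta}.$$

We use this for the indices with $w_{ji}\ge1/2$, and the bound $|z_{ji}-f(X_i)|\le2M$ for the others. The result is

$$\frac1n\sum_iY_i^2(z_{ji}-f(X_i))^2\le\frac{2\lambda_j^2G_1}\delta+4M^2\Big(\frac{4\tau^2}{\delta m}+G_2\Big).$$

By Markov's inequality for $G_1,G_2,G_3$, outside an event of probability $3\delta$,

$$(2.6)\qquad |a_j|_n\lesssim\delta^{-1}\big(\lambda_j+B_k+\tau/\sqrt m\big)\qquad\text{for all }j .$$

To bound $\lambda_J$, let $q$ be the smallest number with $\nu(\|T'-f_k\|\le q)\ge\delta$, and put $\ell_j=\|T_j-f_k\|$. Then $\mathrm P(\ell<q)\le\delta$. By exchangeability, $\mathrm P(\ell<\min_j\ell_j)\le1/(N+1)\le\delta$. Outside these two events $\|T_J-T\|\le2\ell$, so $\ell_J\le3\ell$, and the radius of $\mathcal B_J$ is at most $\ell_J+q\le4\ell$. Consequently

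$$(2.7)\qquad \lambda_J\le7\ell+B_k .$$

Finally, the vectors $a_1,\dots,a_N$ are determined by the sample and $T_1,\dots,T_N$, and given these $H$ is uniform. By (2.5) and a union bound, outside an event of probability $\delta$,

$$|\Delta_H(a_j)|\le|a_j|_n\sqrt{N/(\delta m)}\qquad\text{for all }j.$$

Combining this with (2.3), (2.4), (2.6) and (2.7), we obtain, with probability at least $1-8\delta$,

$$|Q-\ell^2|\lesssim\delta^{-2}\Big(\rho_{k,n}^2+\frac\tau m+\frac\ell{\sqrt m}\Big).$$

The same bound holds for $Q_+$. For nonnegative numbers, $|x^2-y^2|\le b+cy$ implies $|x-y|\le\sqrt b+c$, because $x+y\ge\max(|x-y|,y)$. The assertion follows. □

The next lemma turns such estimates into a confidence ball.

LEMMA 2.1. *Let $\ell=\|\Pi_k\hat f-f_k\|$, and let $\varphi\ge B_k$ be a nondecreasing function. Suppose that for each $\delta\in(0,1)$ there is a statistic $u_\delta\ge0$ with*

$$\inf_P\mathrm P\big(\ell\le u_\delta\le\ell+K_\delta\varphi(\ell)\big)\ge1-\delta,$$

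*where $K_\delta$ depends only on $\delta$ and $M$. Then some $\hat R$ satisfies* (1.1) *and $\hat R\le L+O_P(\varphi(L))$.*

PROOF. Put $u=\inf_{s\in\mathbb N}u_{\alpha2^{-s}}$, where $\mathbb N=\{1,2,\dots\}$. Let $b=\|\hat f-\Pi_k\hat f\|$ and $\hat R=\sqrt{u^2+b^2}+B_k$. The number $\sqrt{\ell^2+b^2}=\|\hat f-f_k\|$ is within $B_k$ of $L$. Since $\mathrm P(u<\ell)\le\alpha$, this gives (1.1). It also gives $\hat R\le L+(u-\ell)_++2B_k$. For given $\gamma$, use an index $s$ with $\alpha2^{-s}\le\gamma$, and note that $\ell\le L$. □

THEOREM 2.1. *Assume* (1.2)–(1.3), *and let $k\ge1$ and $1\le m<n$. Every estimator based on $O_1,\dots,O_{n-m}$ admits a radius that satisfies* (1.1) *and*

$$\hat R\le L+O_P\big(\rho_{k,n}+\sqrt{\tau/m}\big).$$

PROOF. Apply Proposition 2.1 to $T=\Pi_k\hat f$, with $\delta/8$ in place of $\delta$. Let $u_\delta$ be $\hat\ell$ plus its error bound, and use Lemma 2.1. □

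**3. Construction without held-out observations.** We now let the estimator use all $n\ge2$ observations. Assume that there are a known $\varepsilon\ge n^{-1/2}$ and an estimator $\hat P$ of the law $P$, based on the first $\lfloor n/2\rfloor$ observations, such that

$$(3.1)\qquad \sup_{P\in\mathcal P}\mathrm E\chi^2\le\varepsilon^2,\qquad\text{where }\chi^2=\int\Big(\frac{d\hat P}{dP}-1\Big)^2dP .$$

Put $\kappa=\varepsilon/\sqrt n$ and $\omega=\sqrt{\tau\kappa}$.

Condition (3.1) allows a few observations to be replaced by synthetic ones. The following lemma is the shuffling method of Axelrod, Garg, Han, Sharan and Valiant [2]. We include its short proof.

LEMMA 3.1. *Assume* (3.1). *For $m\le n/4$ there is a randomized function of $O_1,\dots,O_{n-m}$ whose law is within total variation distance $\sqrt2\,\kappa m$ of $P^n$, for every $P\in\mathcal P$.*

PROOF. Keep the first $\lfloor n/2\rfloor$ observations, and let $q=n-\lfloor n/2\rfloor$. Add $m$ draws from $\hat P$ to the remaining $q-m$ observations, and shuffle these $q$ values. Given the first part, their density relative to $P^q$ is the average of $\prod_{i\in F}(d\hat P/dP)(o_i)$ over the $m$-subsets $F$ of $\{1,\dots,q\}$. With $F,F'$ independent and uniform, its second moment is

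$$\mathrm E_{F,F'}(1+\chi^2)^{|F\cap F'|}\le\sum_j\binom mj\Big(\frac{m\chi^2}q\Big)^j\le e^y,\qquad y=\frac{m^2\chi^2}q .$$

The conditional total variation distance is at most $\min(1,\frac12\sqrt{e^y-1})\le\sqrt y$. Now take expectations. □

Let $T$ be a $V_k$-valued estimator based on the whole sample, and put $\ell=\|T-f_k\|$. We seek a second estimator $Z$ that does leave out some observations, and for which $Z-f_k$ is nearly orthogonal to $T-Z$. Then $\ell^2$ is close to $\|T-Z\|^2+\|Z-f_k\|^2$, and Proposition 2.1 estimates the last term.

If orthogonality fails, $Z$ can be improved by moving along the line through $T$, and such improvements cannot continue indefinitely. Potential arguments of this kind are used for the pinning lemma [15] and for multicalibration [9].

LEMMA 3.2. *Assume* (1.2), (1.3) *and* (3.1). *For $r\ge16\omega$ and $\delta\in(0,1)$ there is a statistic $\hat\ell\ge0$ such that, for every $P$, with probability at least $1-2\delta$,*

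$$|\hat\ell\wedge r-\ell\wedge r|\le C\delta^{-2}\big(\rho_{k,n}+\sqrt{\omega r}\big).$$

*If also $r\ge\varepsilon/\sqrt\delta$, the same bound holds for $|\hat\ell-\ell|$ with probability at least $1-C\delta$.*

PROOF. If $\omega r>\tau$, take $\hat\ell=\|T\|$. Its error is at most $\|f_k\|\le\sqrt M$, by (1.2), which suffices. Otherwise let $h=\lceil\tau/(\omega r)\rceil$. Then

$$\tau/h\le\omega r,\qquad \kappa hr^2\le2\omega r,\qquad h\le1/(8\kappa)\le n/8 .$$

We define randomized estimators $Z_0,Z_1,\dots$, none of which uses the last $h$ observations. Let $Z_0=\int\psi\,d\hat P$. By (1.2), (3.1) and the Cauchy–Schwarz inequality, $\mathrm E\|Z_0-f_k\|^2\le M\varepsilon^2$. Given the rule $Z_i$, compute $Z_{i+1}$ as follows.

1. Apply Lemma 3.1 to $O_1,\dots,O_{n-2h}$, to obtain a sample $O'$ of size $n$.
2. Evaluate $Z_i(O')$ and $T(O')$, with fresh randomization.
3. Project the average of $\psi_{n-2h+1},\dots,\psi_{n-h}$ orthogonally onto the affine hull of these two points.

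On the actual sample, let $d_i=\|Z_i-f_k\|$, and let $p_i\le d_i$ be the distance from $f_k$ to the affine hull of $Z_i$ and $T$. Let $p_i'$ be the corresponding distance for $O'$. The observations in step 3 are independent of $O'$. Hence $d_{i+1}^2$ equals $p_i'^2$ plus a nonnegative term of mean at most $M/h$. The laws of $p_i'$ and $p_i$ differ by at most $3\kappa h$ in total variation. With $c_1=M+6$ it follows that

$$(3.2)\qquad \mathrm E(d_{i+1}^2\wedge r^2)\le\mathrm E(p_i^2\wedge r^2)+c_1\omega r .$$

Let $N=\lceil\delta r/\omega\rceil$, let $I$ be independent and uniform on $\{0,\dots,N-1\}$, and put $(Z,d,p)=(Z_I,d_I,p_I)$. Summing (3.2) over $i$ gives

$$(3.3)\qquad \mathrm E(d^2\wedge r^2-p^2\wedge r^2)\le r^2/N+c_1\omega r\lesssim\omega r/\delta .$$

Iterating (3.2) and using $p_i\le d_i$ gives

$$(3.4)\qquad \mathrm E(d^2\wedge r^2)\le M\varepsilon^2+c_1\delta r^2 .$$

Put $b=\|T-Z\|$, $e=\sqrt{d^2-p^2}$ and $\tilde\ell=\sqrt{b^2+d^2}$. Since $\ell^2=(b\pm e)^2+p^2$, both $\ell$ and $\tilde\ell$ are within $e$ of $\sqrt{b^2+p^2}$. Thus $|\tilde\ell-\ell|\le2e$. Both are also at least $p$, so their truncations at $r$ differ by at most $(r-p)_+$. Using the first fact if $d\le r$ and the second if $d>r$, we find

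$$(3.5)\qquad |\tilde\ell\wedge r-\ell\wedge r|\le2\sqrt{d^2\wedge r^2-p^2\wedge r^2}.$$

Apply Proposition 2.1 to the randomized estimator $Z$, with $m=h$ and $\delta/8$. This gives $\hat d$ with $|\hat d-d|\lesssim\delta^{-2}(\rho_{k,n}+\sqrt{\omega r})$, with probability at least $1-\delta$. Take $\hat\ell=\sqrt{b^2+\hat d^{\,2}}$, so that $|\hat\ell-\tilde\ell|\le|\hat d-d|$. The first assertion follows from (3.3), (3.5) and Markov's inequality.

If $r\ge\varepsilon/\sqrt\delta$, then (3.4) gives $\mathrm P(d\ge r)\le(M+c_1)\delta$. On the event $d<r$, the right side of (3.5) equals $2e$ and bounds $|\tilde\ell-\ell|$ itself. This proves the second assertion. □

THEOREM 3.1. *Assume* (1.2), (1.3) *and* (3.1), *and put $\rho=\rho_{k,n}+\omega$. Every estimator based on $O_1,\dots,O_n$ admits a radius that satisfies* (1.1) *and*

$$\hat R\le L+O_P\Big(\min\Big\{\rho+\sqrt{\omega\varepsilon},\ \big(\rho+\sqrt{\omega L}\big)\log^4(2+L/\rho)\Big\}\Big).$$

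*In particular, $\hat R\le(1+\eta)L+O_P(\rho)$ for every $\eta>0$.*

PROOF. Let $T=\Pi_k\hat f$. It suffices to construct the statistics $u_\delta$ of Lemma 2.1 for each of the two bounds separately, since we can then take the smaller of the two at level $\delta/2$. For the first bound, apply the second assertion of Lemma 3.2 with $\delta/C$ and $r=\max(16\omega,\varepsilon\sqrt{C/\delta})$, and add the error bound to $\hat\ell$.

For the second bound, apply Lemma 3.2 with $r_j=2^{j+3}\rho$ and $\delta_j=\delta/(4j^2)$, for $j\ge1$. With probability at least $1-\delta$, for all $j$,

$$|\hat\ell_j\wedge r_j-\ell\wedge r_j|\le s_j:=C\delta_j^{-2}(\rho+\sqrt{\omega r_j}).$$

Let $J$ be the first $j$ with $\hat\ell_j+s_j<r_j$, and put $u_\delta=\hat\ell_J+s_J$, or $u_\delta=\infty$ if there is no such $j$.

Work on the event above. There is $j_0$, depending only on $\delta$ and $M$, such that $s_j<r_j/4$ for $j\ge j_0$. Every $j\ge j_0$ with $r_j\ge2\ell$ meets the stopping condition. Thus $J$ is finite and $r_J\le K_\delta(\rho+\ell)$. Moreover $\ell\wedge r_J\le u_\delta<r_J$, so $\ell<r_J$ and $\ell\le u_\delta\le\ell+2s_J$. The bound on $r_J$ shows that $s_J$ is of the required order.

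The last assertion holds because $\omega\le\rho$ and $(1+\sqrt y)\log^4(2+y)=o(y)$ as $y\to\infty$. □

**4. Density estimation.** In Example 1.1 we have $\tau=1$, and a lower bound on the density gives (3.1).

COROLLARY 4.1. *Let the densities in the model be bounded by $M$. For any basis and any $k$, there are honest radii with the following properties.*

(a) *If the estimator leaves out $m\ge n/\sqrt k$ observations, then $\hat R\le L+O_P(\rho_{k,n})$.*

(b) *If the densities are also bounded below by $c>0$, then for every full-sample estimator $\hat R\le(1+\eta)L+O_P(\rho_{k,n})$, for all $\eta>0$.*

(c) *If in* (b) *the densities belong to $S(\beta,A)$ and $k\asymp n^{2/(4\beta+1)}$, then also*

$$\hat R\le L+O_P\big(\rho_n+n^{-(8\beta+1)/(16\beta+8)}\big).$$

*This remainder is $O_P(\rho_n)$ if $\beta\le1/4$.*

PROOF. Part (a) follows from Theorem 2.1.

For (b), note that $\mu$ is finite. Form the series estimator with $d$ terms from the first $\lfloor n/2\rfloor$ observations, and project it in $L_2(\mu)$ onto the closed convex set of densities with values in $[c,M]$. The resulting density $\tilde f$ satisfies

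$$\mathrm E\|\tilde f-f\|^2\le Md/\lfloor n/2\rfloor+B_d^2,\qquad \chi^2\le\|\tilde f-f\|^2/c.$$

Thus (3.1) holds with $\varepsilon^2$ a multiple of $\min_d(d/n+B_d^2)$. Taking $d=k$ shows that

$$\omega^2\lesssim\sqrt k/n+B_k/\sqrt n\lesssim\rho_{k,n}^2,$$

and Theorem 3.1 gives (b).

In (c) we have $\varepsilon\lesssim n^{-\beta/(2\beta+1)}$, and $\sqrt{\omega\varepsilon}=\varepsilon^{3/4}n^{-1/8}$. The first bound in Theorem 3.1 gives the assertion. □

**5. Random regression.** For bounded responses, Theorem 2.1 requires no knowledge of the error distribution. To verify (3.1) we need a model for it.

COROLLARY 5.1. *Consider Example* 1.2.

(a) *If the responses are uniformly bounded, the conclusion of Corollary* 4.1(a) *holds.*

(b) *If $Y\in\{-1,1\}$ and $|f|\le1-c$ for some $c>0$, the conclusion of Corollary* 4.1(b) *holds. So does that of Corollary* 4.1(c) *if $f\in S(\beta,A)$.*

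(c) *Suppose that the errors are normal with known positive variance and independent of $X$, and that $f\in S(\beta,A)$. Then every full-sample estimator has an honest radius with $\hat R\le(1+\eta)L+O_P(\rho_n)$ for all $\eta>0$, and for $\eta=0$ if $\beta<1/4$.*

PROOF. In (a) and (b), $\tau$ is constant, and (a) follows from Theorem 2.1.

For (b) and (c), truncate the series estimator to the known range of $f$, and let $\hat P$ be the law that corresponds to the resulting function $\tilde f$. With $\sigma^2$ the variance in (c), the two divergences are

$$\int\frac{(\tilde f-f)^2}{1-f^2}\,d\mu\qquad\text{and}\qquad\int\big(e^{(\tilde f-f)^2/\sigma^2}-1\big)\,d\mu .$$

Both are bounded by a multiple of $\|\tilde f-f\|^2$, so $\varepsilon$ may be chosen as in Section 4. This proves (b).

In (c) we take $\tau\asymp\sqrt{\log n}$. Then

$$\omega^2\lesssim\sqrt{\log n}\;n^{-(4\beta+1)/(4\beta+2)}=o(\rho_n^2),\qquad \sqrt{\omega\varepsilon}\lesssim(\log n)^{1/8}n^{-(8\beta+1)/(16\beta+8)} .$$

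The last expression is $o(\rho_n)$ for $\beta<1/4$. □

The upper bound in (1.5) follows from Theorem 2.1 and Corollaries 4.1(c) and 5.1(b), applied at level $\alpha/2$ and with $\gamma=\alpha/2$.

**6. Lower bounds.** All three results of this section use the same family of functions. Fix a smooth nonzero $\phi$ with compact support in $(0,1)$, such that $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. Divide $[0,1]$ into $D$ equal cells. For $0<a\le1/2$ and $\theta\in\mathbb R^D$, put

$$g_\theta(x)=a\sum_{i=1}^D\theta_i\,\phi(Dx-i+1),\qquad f_\theta=f_0+g_\theta,$$

where $f_0=1$ in model (D) and $f_0=0$ in model (R). With $|\cdot|$ the Euclidean norm,

$$(6.1)\qquad \|f_\theta-f_{\theta'}\|=a\|\phi\|\,|\theta-\theta'|/\sqrt D .$$

For $\theta\in[-1,1]^D$, the Sobolev norm of $g_\theta$ is at most a multiple of $aD^\beta$. This follows by differentiation for integer $\beta$, and by Hölder's inequality in general. Hence $f_\theta$ belongs to the model when $aD^\beta$ is small enough.

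The likelihood ratio of one observation relative to $f_0$ is $1+Yg_\theta(X)=1+a\theta_IW$, where $I$ is the cell of $X$ and $W=Y\phi(DX-I+1)$. Under $f_0$, the variable $W$ is symmetric and independent of $I$. Under every $f_\theta$, the index $I$ is uniform.

THEOREM 6.1. *In models* (D) *and* (R), *for $0<\alpha<1/2$, all large $n$ and $0\le m\le n/2$,*

$$E_{n,m}\ge c\Big[\rho_n+\min\big(m^{-1/2},\,n^{-(6\beta+1)/(12\beta+6)}\big)\Big],$$

*where $c>0$ depends only on $\alpha$, $\beta$ and $A$.*

The first term comes from Ingster's testing argument [10]. For the second we use many independent random codes, in the manner of Shannon [20], each at the threshold of decodability. One of them is likely to leave the posterior divided almost equally between a codeword and a diffuse component, and the held-out observations are too few to decide between the two.

PROOF. *The first term.* Take $D=\lceil n^{2/(4\beta+1)}\rceil$, $a=c_0D^{-\beta}$ and $\hat f=f_0$. For $\theta$ uniform on $\{-1,1\}^D$, the second moment of the mixture likelihood ratio is

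$$\mathrm E(1+\langle g_\theta,g_{\theta'}\rangle)^n\le\exp\big(n^2a^4/(2D)\big)\le e^{c_0^4/2}.$$

For small $c_0$, no test of $f_0$ against the mixture has both error probabilities at most $\alpha$. A statistic satisfying (1.4) with $\epsilon<a\|\phi\|$ would give such a test. Thus $E_{n,m}\gtrsim\rho_n$.

*The prior for the second term.* Put $n'=n-m$, $D=\lfloor c_0n^{1/(2\beta+1)}\rfloor$ and $a=\sqrt{D/n'}$, with $c_0$ small. We must prove that $E_{n,m}^2\gtrsim\min(n/m,D^{2/3})/n$. By the first part we may assume that this minimum is at least $n\rho_n^2$, which tends to infinity.

We shall choose a small $\eta\in(0,1/2)$, then a large $K$, and then a small $\gamma$. Put

$$b=\lfloor\gamma\min(n/m,D^{2/3})\rfloor,\qquad q=\lceil K\sqrt b\rceil .$$

For small $\gamma$ we have $qb\le D/2$. Select $q$ disjoint blocks of $b$ cells, and set $\theta_i=0$ outside them. Give the blocks independent priors proportional to

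$$\operatorname{Unif}\{-1,1\}^b+e^{-x}\sum_{l=1}^N\delta_{\zeta_l},\qquad N=\lfloor\eta e^x\rfloor .$$

The number $x$ and the codewords $\zeta_l\in\{-1,1\}^b$ are chosen below.

Let $\Lambda_i$ be the log likelihood ratio of $\theta_i=1$ against $\theta_i=-1$ in the first $n'$ observations, and put $t_i=\tanh(\Lambda_i/2)$. The likelihood is proportional to $\prod_i(1+\theta_it_i)$. The blocks are therefore independent under the posterior, and the posterior of a block is proportional to

$$(6.2)\qquad \pi_t+\sum_lw_l\delta_{\zeta_l},\qquad w_l=e^{-x}\prod_i(1+\zeta_{li}t_i).$$

Here $t$ is the vector of the $t_i$ in the block, and $\pi_t$ is the law of independent signs with means $t_i$. Call the block *ambiguous* if, for some $l$,

$$1\le w_l\le e^\eta,\qquad\sum_{l'\ne l}w_{l'}\le2\eta,\qquad|\zeta_l-t|^2\ge c_2b,$$

where $c_2>0$ is specified next.

*An ambiguous block is likely.* Suppose first that the number of training observations is Poisson with mean $n'$, and that the signs in a block are uniform. The pairs $(\theta_i,t_i)$ are then i.i.d., and each cell receives on average $a^{-2}$ observations. Each summand $\log\{(1+aW)/(1-aW)\}$ of $\Lambda_i$ is bounded by $3a$, and its mean is at most $3a^2$ in absolute value. Hence $\mathrm E\Lambda_i^2\le18$.

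It follows that $\mathrm E(\theta_i-t_i)^2\ge\mathrm E(1-|t_i|)^2\ge2c_2$ for an absolute constant $c_2>0$. It also follows that $\iota_i=\log(1+\theta_it_i)$ has bounded variance, because $|\iota_i|\le|\Lambda_i|$. Furthermore,

$$\mathrm E\iota_i\ge\tfrac12\mathrm Et_i^2\ge\tfrac12(\mathrm E|t_i|)^2\ge\tfrac12\big(1-e^{-\|\phi\|^2/2}\big)^2 .$$

The first inequality uses $\mathrm E(\theta_i|t_i)=t_i$. For the last, $\mathrm E|t_i|$ is the total variation distance between the two laws of the data in the cell. It is at least one minus their Hellinger affinity, which equals

$$\exp\big\{-a^{-2}\mathrm E_0\big(1-\sqrt{1-a^2W^2}\big)\big\}\le e^{-\|\phi\|^2/2}.$$

By Chebyshev's inequality, for large $b$ and with probability at least $1/2$, we have $|\theta-t|^2\ge c_2b$ on the block, and $\sum_i\iota_i$ lies in a fixed interval of length $O(\sqrt b)$. The left endpoint of this interval is at least a positive multiple of $b$. By the pigeonhole principle there is $x\gtrsim b$ such that

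$$(6.3)\qquad \mathrm P\Big(|\theta-t|^2\ge c_2b,\ \ x\le\sum_i\iota_i\le x+\eta\Big)\gtrsim\eta/\sqrt b .$$

Use this $x$, and draw the codewords independently and uniformly. The prior selects a codeword with probability at least $\eta/4$. Given that it selects the $l$th, the pair $(\zeta_l,t)$ has the law used in (6.3), and the other codewords are independent of this pair. The sum $\sum_{l'\ne l}w_{l'}$ then has conditional mean at most $Ne^{-x}\le\eta$, so it is at most $2\eta$ with conditional probability at least $1/2$. We can therefore fix codewords for which a block is ambiguous with probability at least $c_3\eta^2/\sqrt b$. Under Poisson sampling the blocks are independent, so the probability that none is ambiguous is at most $e^{-c_3\eta^2K}$.

Now return to the fixed sample size $n'$. The blocks together have probability $p\le1/2$ under every $\theta$, and

$$\frac{\mathrm P(\operatorname{Bin}(n',p)=j)}{\mathrm P(\operatorname{Poi}(n'p)=j)}=\frac{\mathrm P(\operatorname{Poi}(n'(1-p))=n'-j)}{\mathrm P(\operatorname{Poi}(n')=n')}$$

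is bounded by an absolute constant, by Stirling's formula. Given the number of observations in the blocks, the two sampling schemes agree there. Thus, for large $K$, some block is ambiguous with probability at least $1-\eta$.

*The estimator.* Take the first ambiguous block and its codeword $\zeta_l$. Put $d=|\zeta_l-t|$, and let $v$ be the unit vector $(\zeta_l-t)/d$, extended by zeros. Set $\hat\theta=\sqrt{qb}\,v$ and $\hat f=f_{\hat\theta}$. If no block is ambiguous, set $\hat f=f_0$. Since $|\theta|^2=qb$,

$$|\hat\theta-\theta|=\big(2qb-2\sqrt{qb}\,\langle v,\theta\rangle\big)^{1/2},$$

which decreases in $\langle v,\theta\rangle$ with slope at most $-1/2$.

Condition on the training observations and on the parameters of the other blocks. In (6.2), the component $\pi_t$ and the atom $\zeta_l$ each have posterior probability at least $1/(1+e^\eta+2\eta)$. Under the atom, $\langle v,\theta\rangle=\langle v,t\rangle+d$; call the resulting error $L_1$. Under $\pi_t$, the variable $\langle v,\theta\rangle$ has mean $\langle v,t\rangle$ and variance at most $1$. By (6.1) and Chebyshev's inequality, under $\pi_t$ and except with probability $4/d^2=o(1)$,

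$$L\ge L_1+\Gamma,\qquad\Gamma=\tfrac14\|\phi\|\sqrt{c_2b/n}.$$

For two parameters that differ only in one block, the chi-square divergence of one observation is at most $8a^2b/D=8b/n'$. By Pinsker's inequality and convexity, the laws of the $m$ held-out observations under the two components differ by at most $\sqrt{8\gamma}$ in total variation.

Suppose that $\epsilon<\Gamma$. The event in (1.4) requires $\hat R<L_1+\Gamma$ under the atom. Under $\pi_t$ it requires $\hat R\ge L_1+\Gamma$, apart from the exceptional event above. Its complement therefore has prior-averaged probability at least

$$\frac{(1-\eta)\big(1-\sqrt{8\gamma}-o(1)\big)}{1+e^\eta+2\eta}.$$

This exceeds $\alpha$ for small $\eta$ and $\gamma$. Hence $E_{n,m}\ge\Gamma$, which has the required order. □

Next we show that halving the sample can remove all adaptation to a submodel.

PROPOSITION 6.1. *In models* (D) *and* (R) *there are finite submodels $\mathcal F_n$ and a constant $c>0$ with the following properties. Some ball that is honest on the whole model has radius $O_P(\rho_n)$ on $\mathcal F_n$, uniformly as $n\to\infty$. For every sequence of estimators based on $\lfloor n/2\rfloor$ observations,*

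$$\max_{f\in\mathcal F_n}\mathrm P\big(L\ge cn^{-\beta/(2\beta+1)}\big)\to1 .$$

PROOF. Take $D=\lfloor c_0n^{1/(2\beta+1)}\rfloor$, $a=c_0\sqrt{D/n}$ and $r=a\|\phi\|$. For small $c_0$, Hoeffding's inequality and a union bound give $N=\lceil e^{0.4nr^2}\rceil$ sign vectors with pairwise inner products at most $D/100$. Let $\mathcal F_n$ consist of the corresponding $f_\theta$. These functions are at least $r$ apart.

Put $m=\lceil\rho_n^{-2}\rceil$ and $n'=n-m$, and estimate $\theta$ by maximizing $\sum_{i\le n'}Y_ig_\theta(X_i)$ over the $N$ vectors. At the true vector this sum exceeds $0.98n'r^2$ with probability tending to one. At any other it does so with probability at most $\exp\{-(0.47-o(1))nr^2\}$, by Bernstein's inequality. Thus $\mathrm P(L=0)\to1$ uniformly on $\mathcal F_n$, and Theorem 2.1 gives the first assertion.

For $\lfloor n/2\rfloor$ observations, the log likelihood ratio of the true $f_\theta$ against $f_0$ has mean $(1+o(1))nr^2/4$ and variance $O(nr^2)$. It is at most $0.3nr^2$ with probability tending to one. Any rule therefore identifies a uniformly chosen member of $\mathcal F_n$ with probability at most $o(1)+e^{0.3nr^2}/N\to0$. An estimate with $L<r/2$ would identify it. □

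Finally, the bound $(1+\eta)L+O_P(\rho_n)$ for full-sample estimators fails when the error distribution is unspecified, even if the responses are bounded. The proof hides information in the errors by additive secret sharing; compare Shamir [19].

PROPOSITION 6.2. *Consider regression with uniform design, $f\in S(\beta,A)$, and otherwise arbitrary laws with $|Y|\le2$. There are full-sample estimators and a constant $c>0$ such that every radius satisfying* (1.1) *has*

$$\sup_P\mathrm P\big(L=0,\ \hat R\ge cn^{-\beta/(2\beta+1)}\big)\ge\tfrac12-\alpha-o(1).$$

PROOF. Take $D=\lfloor c_0n^{1/(2\beta+1)}\rfloor$, $a=\sqrt{D/n}$ and $\theta$ uniform on $\{-1,1\}^D$. Give each observation a label $V=(I,s,u)$. Here $I$ is the cell of $X$, the sign $s$ has conditional mean $a\theta_I$ given $X$, and the tag $u$ is independent and uniform on $\{1,\dots,n^3\}$.

For each set $F$ of $n$ possible labels, independently draw $\theta_F$ from the posterior of $\theta$ given that the observed labels form $F$. Encode the unordered pair $\{\theta,\theta_F\}$ as an element of a finite abelian group. Split this element into summands $(z_{F,V})_{V\in F}$, uniformly among the tuples with the correct sum and independently for different $F$.

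These choices, which constitute the prior, determine a law $P$ as follows. The number $|Y|\in[1,2]$ is an injective encoding of $(V,(z_{F,V})_{F\ni V})$. Given $(X,V)$, the sign of $Y$ has mean $s\,\phi(DX-I+1)/|Y|$. Then $\mathrm E(Y|X)=g_\theta(X)$, so $P$ belongs to the model.

With probability $1-o(1)$ the $n$ tags are distinct, and the labels form a set $F$. The sample then reveals $\{\theta,\theta_F\}$. For every other set at least one summand is missing, so its observed summands are independent uniform noise. Given the labels and the observed summands, the positions $X_i$ and the signs of the $Y_i$ carry no further information. Since $\theta$ and $\theta_F$ are i.i.d. given the labels, either member of the pair is equally likely to be $\theta$, given the sample.

Given the cell counts, the coordinates of $(\theta,\theta_F)$ are independent across cells. At least half of the cells contain at most $2a^{-2}$ observations. In such a cell, the laws of the labels under $\theta_i=\pm1$ have Hellinger affinity at least $(1-a^2)^{1/a^2}\ge1/4$. Any guess of $\theta_i$ from the labels, including $\theta_{F,i}$, is therefore wrong with probability at least $1/64$.

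Let $\Omega$ be the event that the tags are distinct and $\|g_\theta-g_{\theta_F}\|\ge c'a$. This event is determined by the sample. By (6.1) and Hoeffding's inequality, $\mathrm P(\Omega)\to1$ for small $c'>0$. On $\Omega$, let $\hat f$ correspond to the lexicographically first member of the pair, and set $\hat f=0$ otherwise. Under the prior, $\mathrm P(\Omega,\,L=0)\to1/2$, whereas

$$\mathrm P(\Omega,\ L=0,\ \hat R<c'a)=\mathrm P(\Omega,\ L\ge c'a,\ \hat R<c'a)\le\alpha .$$

Since $a\asymp n^{-\beta/(2\beta+1)}$, the assertion follows. □
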